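\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainrestated}{Theorem~\ref{thm:main}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\BV}{\mathrm{BV}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Touching the Greedy Gains from Below:\\
A One-Step Proof of the Hamming-SAM Ascent Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware training of binary networks needs a set of $k$ bit-flips that
raises the loss almost as much as possible. The central guarantee for Tran's
Hamming-SAM says that sequential greedy ascent attains a fraction
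$\frac1\alpha(1-e^{-\alpha\gamma})$ of the best increase, where $\gamma$ is the
submodularity ratio and $\alpha$ the curvature. Its proof defers to a theorem
of Bian et al., whose difficulty lies in runs where greedy picks elements of
the optimal set. Earlier proofs treat these runs with a family of linear
programs or with a separate induction. We give a half-page proof that uses
neither. We scale a geometric sequence until it touches the greedy gains from
below, and apply the usual greedy inequality once, at the point of contact.
The proof covers all runs together, adds no hypothesis, and gives the sharp
constant for every $k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network with weights in $\{-1,+1\}^n$ is perturbed by flipping bits. Its
sharpness is therefore the largest increase in loss that a few flips can
cause. Tran~\cite{tran} builds the optimizer Hamming-SAM on this notion.
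Finding the worst flips is a set-function maximization under a cardinality
constraint, and the function need not be submodular.

The main approximation theorem of that paper, the Sequential Greedy Ascent
Guarantee \cite[Theorem~5.2]{tran}, gives the ratio
$\frac1\alpha(1-e^{-\alpha\gamma})$ for this problem. The argument written out
there reaches the weaker ratio $1-e^{-\gamma}$. For the dependence on $\alpha$
it cites Bian, Buhmann, Krause and Tschiatschek~\cite{bian}, and that citation
holds most of the work. The familiar step-by-step recurrence does extend to
curvature while greedy avoids the optimal set, but it can fail as soon as the
two sets meet.

\paragraph{Contributions.}
The guarantee is known, and our contribution is its proof.
\textbf{(1)}~We single out one step of the greedy run, the \emph{contact step},
at which overlap with the optimal set does no harm (\S\ref{sec:method}).
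\textbf{(2)}~From the greedy inequality at this step alone we derive the whole
theorem, with the finite-$k$ constant of~\cite{bian}
(Theorem~\ref{thm:main}). The proof uses only the definitions and a geometric
sum.
\textbf{(3)}~For completeness we also prove Tran's top-$k$ and convergence
guarantees, and remove a hypothesis and an error term from the former
(\S\ref{sec:hessian}).

\section{Related Work}
\label{sec:related}

\paragraph{Greedy guarantees without curvature.}
Nemhauser, Wolsey and Fisher~\cite{nwf} proved the ratio $1-1/e$ for monotone
submodular functions. Das and Kempe~\cite{daskempe} introduced the
submodularity ratio and obtained $1-e^{-\gamma}$. Comparing the greedy value
with the best upper bound supplied by a single step is also classical; see
Wolsey~\cite{wolsey}. In these results overlap needs no special treatment.

\paragraph{Curvature through linear programs.}
Conforti and Cornu\'ejols~\cite{cc} proved the case $\gamma=1$, and Bian et
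al.~\cite{bian} extended their method to all $\gamma$. Each greedy step gives
a linear constraint, so each overlap pattern gives a linear program. A
perturbation argument orders certain coordinates of its optimal solution, and
a comparison of programs then shows that the empty overlap is the worst
\cite[Lemmas~1--3]{bian}. Our inequality~\eqref{eq:greedy} is their constraint,
which we rederive. We replace everything that follows it.

\paragraph{Curvature through recurrences.}
The closest work is by Neagu, Pemmaraju and Adhikari~\cite{npa}, who recover
the theorem as a special case of a guarantee for batch greedy. They solve a gap
recursion for runs that avoid the optimal set (their Lemma~1). They cover the
other runs by a further induction over the optimal elements still missing
(their Lemma~5).\footnote{We rely on the account of these proofs in the main
text of~\cite{npa}, and have not examined its appendices.}
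For submodular functions, Klimm and Knaack~\cite{kk} use a backward induction
under a knapsack constraint. Chen and Kuhnle~\cite{ck} use a direct recurrence
for curvature at least $1$ and refer to~\cite{cc} below that value. Our proof
carries no invariant along the run.

\paragraph{Cancelling the overlap.}
Gupta, Pequito and Bogdan~\cite{gpb} proposed to avoid linear programs by
cancelling each overlap term against the current greedy gain. Their argument
uses a modified curvature $\alpha_G$ and the claim $\alpha_G\le\alpha$, which
can fail (\S\ref{sec:pathology}). We use the same cancellation, but apply it to
a geometric sequence lying under the gains, where it is always valid. Scaling
a comparison function until it touches is itself an old device, familiar from
proofs of maximum principles.

\section{The Overlap Pathology of the Standard Recurrence}
\label{sec:pathology}

Let $S_t$ be the greedy set after $t$ steps, $g_t$ the gain of step $t$, and
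$S^*$ an optimal set of size at most $k$. The guarantee would follow by the
textbook argument if every step satisfied
\begin{equation}
  f(S^*)\;\le\;\alpha f(S_{t-1})+\frac{k}{\gamma}\,g_t .
  \label{eq:naive}
\end{equation}

\begin{proposition}[Failure under Overlap]
\label{prop:failure}
Inequality~\eqref{eq:naive} can fail even for a modular function.
\end{proposition}

To see this, take two elements of weights $2$ and $1$, with $k=2$. Then
$\alpha=0$ and $\gamma=1$, and at $t=2$ the inequality reads $3\le2$. A failure
of this kind is also noted in~\cite[\S4.3]{npa}. In the same example,
Definition~5 of~\cite{gpb} gives $\alpha_G=\frac12>\alpha$.

The cause is that a chosen element of $S^*$ adds nothing to
$f(S^*\cup S_{t-1})$. If it was chosen at step $i$, the analysis loses the
credit $(1-\alpha)g_i$ that curvature would have supplied. One optimal element
fewer is missing, which is worth $g_t/\gamma$, but this may be the smaller
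amount when the gains fall quickly.

\section{The Contact Step: Formulation and Construction}
\label{sec:method}

\subsection{The Ascent Problem}

Fix a loss $\Lh$ on $\{-1,+1\}^n$ and a point $w$. Write $w\oplus\mathbf 1_S$
for $w$ with the bits in $S$ flipped, and set
\[
  f(S)=\Lh(w\oplus\mathbf 1_S)-\Lh(w),\qquad
  \rho_j(S)=f(S\cup\{j\})-f(S),\qquad
  \BV_j(w)=\rho_j(\emptyset).
\]
Thus $f(\emptyset)=0$. In~\cite{tran} the ground set is
$V=\{j:\BV_j(w)>0\}$, but our argument applies to any finite $V$.

The \emph{sequential greedy} starts from $S_0=\emptyset$. At step $i$ it picks
$j_i\in V\setminus S_{i-1}$ maximizing $\rho_j(S_{i-1})$, with arbitrary ties,
and sets $S_i=S_{i-1}\cup\{j_i\}$. The gain of this step is
$g_i=\rho_{j_i}(S_{i-1})$, and the output is $\hat S=S_k$. We assume
$1\le k\le|V|$. For larger $k$ greedy takes all of $V$, which is optimal when
$f$ is monotone.

\subsection{Choosing the Step}

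For $\gamma\in(0,1]$ and $\alpha\in[0,1]$, define the \emph{geometric profile}
and its sum by
\begin{equation}
  x_1=\frac{\gamma}{k},\qquad
  x_{i+1}=\Bigl(1-\frac{\alpha\gamma}{k}\Bigr)x_i,\qquad
  \phi=\sum_{i=1}^{k}x_i .
  \label{eq:profile}
\end{equation}
The numbers $x_1,\dots,x_k$ are positive. They are the greedy gains, divided by
the optimum, in the tight example of~\cite[\S3.3]{bian}. A \emph{contact step}
is an index $t\le k$ that minimizes $g_t/x_t$. If $\theta$ is this minimum,
then the sequence $\theta x_i$ lies under the gains and touches them at $t$.
Table~\ref{tab:compare} compares the resulting proof with earlier ones.

\begin{table}[t]
\centering\small
\caption{Ingredients of three proofs of the greedy guarantee. The proof
in~\cite{npa} also covers batches.}
\label{tab:compare}
\begin{tabular}{P{2.5cm}P{4.1cm}P{3.5cm}P{3cm}}
\toprule
\textbf{Component} & \textbf{Bian et al.~\cite{bian}} &
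\textbf{Neagu et al.~\cite{npa}} & \textbf{This paper}\\
\midrule
Greedy inequality & At every step & At every step & At one step\\[2pt]
Overlap with $S^*$ & One LP per pattern, perturbation, comparison of LPs &
Induction over the missing optimal elements & $x_t\ge(1-\alpha)x_i$\\[2pt]
Final constant & Value of the overlap-free LP & Backward induction &
Geometric sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Approximation Guarantee for Sequential Ascent}

\begin{definition}[Submodularity Ratio and Curvature~\cite{daskempe,bian}]
\label{def:params}
The function $f$ has submodularity ratio at least $\gamma\in(0,1]$ and
curvature at most $\alpha\in[0,1]$ on $V$ if
\begin{align}
  \sum_{j\in L}\rho_j(A)&\ge\gamma\,[f(A\cup L)-f(A)]
  &&\text{for disjoint }A,L\subseteq V\text{ with }|L|\le k,
  \label{eq:ratio}\\
  \rho_j(A')&\ge(1-\alpha)\,\rho_j(A)
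  &&\text{for }A\subseteq A'\subseteq V\text{ and }j\in V\setminus A'.
  \label{eq:curv}
\end{align}
\end{definition}

The parameters $\gamma_k$ and $\alpha$ of~\cite{tran} are the best constants in
these two inequalities.

\begin{theorem}[Sequential Greedy Ascent Guarantee~\cite{bian,tran}]
\label{thm:main}
Let $f$ be non-decreasing on subsets of $V$, with $f(\emptyset)=0$, and let it
satisfy~\eqref{eq:ratio} and~\eqref{eq:curv}. Then every $S^*\subseteq V$ with
$|S^*|\le k$ satisfies
\[
  f(\hat S)\;\ge\;
  \frac1\alpha\Bigl[1-\Bigl(1-\frac{\alpha\gamma}{k}\Bigr)^{k}\Bigr]f(S^*)
  \;\ge\;\frac{1-e^{-\alpha\gamma}}{\alpha}\,f(S^*).
\]
At $\alpha=0$ both factors are read as their limit $\gamma$.
\end{theorem}

The idea is to split each gain into its profile part $\theta x_i$ and a
non-negative excess. If $E$ is the total excess, then
$f(\hat S)=\phi\theta+E$, while the greedy inequality at the contact step gives
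$f(S^*)\le\theta+E$. Since $\phi\le1$, the ratio is at least $\phi$.
Appendix~\ref{app:main} contains the complete proof.

\begin{remark}[Why overlap does no harm]
The gains may fall quickly, but within $k$ steps the profile never drops below
$1-\alpha$ times its first term. The exchange that fails in
\S\ref{sec:pathology} is therefore valid for the profile. The excess needs no
curvature credit, because greedy collects all of it.
\end{remark}

\begin{remark}[A certificate from the run]
The two relations above give $f(S^*)\le f(\hat S)+(1-\phi)\min_i g_i/x_i$.
Given $\alpha$ and $\gamma$, this bound can be computed from the observed
gains. It is never weaker than Theorem~\ref{thm:main}, and it is exact in the
example of \S\ref{sec:pathology}.
\end{remark}

\subsection{One-Shot Ascent and Convergence}
\label{sec:hessian}

Two further guarantees in~\cite{tran} replace monotonicity and
Definition~\ref{def:params} by a bound on the interaction Hessian
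$H_{ij}(u)=\BV_i(u\oplus\mathbf 1_{\{j\}})-\BV_i(u)$. Let $\mathcal I$ consist
of the $k$ bits with the largest positive $\BV_j(w)$, or of all bits with
positive $\BV_j(w)$ if there are fewer than $k$.

\begin{proposition}[Top-$k$ Ascent and SAM-Style Descent]
\label{prop:hessian}
Assume $|H_{ij}(u)|\le h$ for all $u\in\{-1,+1\}^n$ and $i\ne j$.
\begin{enumerate}
\item[(i)] $f(\mathcal I)\ge f(S)-k(k-1)h$ for every $S\subseteq[n]$ with
$|S|\le k$.
\item[(ii)] Let $\Lh$ take values in $[0,B]$ and let $\eta>kh$. Suppose each
accepted step flips one bit $i\notin\mathcal I$ of the current point $w$, with
$\BV_i(w\oplus\mathbf 1_{\mathcal I})<-\eta$. Then each such step lowers $\Lh$
by more than $\eta-kh$, and at most $\lfloor B/(\eta-kh)\rfloor$ steps are
accepted.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:hessian} proves both parts. Part~(ii) is
\cite[Theorem~5.8]{tran}, and we keep Tran's telescoping proof. The same
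telescoping gives part~(i). This is \cite[Theorem~5.4]{tran} without its
M\"obius expansion, its hypothesis on higher-order interactions, or its error
term $2R_{\max}$.

\section{Conclusion}

The curvature guarantee for greedy ascent follows from the greedy inequality at
one well-chosen step, the step whose gain is smallest relative to the
worst-case profile. At that step, overlap with the optimal set is handled by
comparing two terms of a geometric sequence. Taking $\gamma=1$ gives an equally
short proof of the Conforti--Cornu\'ejols bound for a cardinality constraint.

\appendix

\section{Detailed Proof of the Sequential Ascent Guarantee}
\label{app:main}

\begin{mainrestated}[Restated]
Let $f$ be non-decreasing with $f(\emptyset)=0$, and let it
satisfy~\eqref{eq:ratio} and~\eqref{eq:curv}. Then
$f(\hat S)\ge\phi f(S^*)$ for every $S^*\subseteq V$ with $|S^*|\le k$, where
$\phi=\frac1\alpha[1-(1-\alpha\gamma/k)^k]\ge\frac1\alpha(1-e^{-\alpha\gamma})$.
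\end{mainrestated}

\begin{proof}
\textbf{The profile.}
The formula for $\phi$ is the geometric sum in~\eqref{eq:profile}, and its
lower bound follows from $1-z\le e^{-z}$. Every $x_i$ is at most $\gamma/k$, so
$\phi\le1$. Summing $\alpha x_i=\frac k\gamma(x_i-x_{i+1})$ gives
\begin{equation}
  \alpha\sum_{i<t}x_i+\frac k\gamma\,x_t=1\qquad(1\le t\le k).
  \label{eq:identity}
\end{equation}
Since $\sum_{i<t}x_i\le\phi\le1$, it follows that
\begin{equation}
  x_t\;\ge\;(1-\alpha)\frac\gamma k\;\ge\;(1-\alpha)x_i
  \qquad(1\le i,t\le k).
  \label{eq:flat}
\end{equation}

\textbf{The contact step.}
Fix $t\le k$ minimizing $g_t/x_t$, and let $\theta\ge0$ be the minimum. Then
$g_t=\theta x_t$, and $g_i\ge\theta x_i$ for all $i\le k$. Let
$J=\{i<t:j_i\in S^*\}$. We have
\begin{equation}
  f(S^*)+(1-\alpha)\sum_{i<t,\;i\notin J}g_i
  \;\le\;f(S^*\cup S_{t-1})
  \;\le\;\sum_{i<t}g_i+(k-|J|)\,\frac{g_t}{\gamma}.
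  \label{eq:greedy}
\end{equation}
For the left inequality, add $j_1,\dots,j_{t-1}$ to $S^*$ in order. An index
$i\in J$ contributes $0$, and any other contributes
$\rho_{j_i}(S^*\cup S_{i-1})\ge(1-\alpha)g_i$ by~\eqref{eq:curv}. For the right
inequality, apply~\eqref{eq:ratio} with $A=S_{t-1}$ and
$L=S^*\setminus S_{t-1}$. This $L$ has at most $k-|J|$ elements, and by the
greedy rule each has gain at most $g_t$ at $S_{t-1}$.

\textbf{The comparison.}
Rearranged, \eqref{eq:greedy} says that
\[
  f(S^*)\le\frac k\gamma\,g_t+\sum_{i<t}(g_i-c_i),
  \qquad
  c_i=\begin{cases}(1-\alpha)g_i,& i\notin J,\\ g_t/\gamma,& i\in J.\end{cases}
\]
In both cases $c_i\ge(1-\alpha)\theta x_i$. The first uses $g_i\ge\theta x_i$,
and the second uses $g_t/\gamma\ge\theta x_t$ and~\eqref{eq:flat}. Put
$E=\sum_{i=1}^k(g_i-\theta x_i)$, a sum of non-negative terms.
By~\eqref{eq:identity},
\[
  f(S^*)\;\le\;\theta\Bigl(\frac k\gamma\,x_t+\alpha\sum_{i<t}x_i\Bigr)
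  +\sum_{i<t}(g_i-\theta x_i)\;\le\;\theta+E .
\]
Finally, since $\phi\le1$,
\[
  f(\hat S)=\sum_{i=1}^k g_i=\phi\,\theta+E\;\ge\;\phi\,(\theta+E)
  \;\ge\;\phi\,f(S^*).\qedhere
\]
\end{proof}

\section{Details of the One-Shot and Convergence Analysis}
\label{app:hessian}

\begin{proof}[Proof of Proposition~\ref{prop:hessian}]
For distinct $i,j\notin A$ we have
$\rho_i(A\cup\{j\})-\rho_i(A)=H_{ij}(w\oplus\mathbf 1_A)$. Building $S$ one
element at a time therefore gives
\begin{equation}
  |\rho_i(S)-\BV_i(w)|\le|S|\,h\qquad(i\notin S).
  \label{eq:drift}
\end{equation}

\emph{Part (i).}
Let $\ell(S)=\sum_{i\in S}\BV_i(w)$. Summing~\eqref{eq:drift} along an ordering
of $S$ gives $|f(S)-\ell(S)|\le\binom{|S|}{2}h$. The set $\mathcal I$ maximizes
$\ell$ among sets of size at most $k$, so
\[
  f(\mathcal I)\ge\ell(\mathcal I)-\tbinom k2h
  \ge\ell(S)-\tbinom k2h\ge f(S)-k(k-1)h .
\]

\emph{Part (ii).}
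An accepted bit satisfies
$\rho_i(\mathcal I)=\BV_i(w\oplus\mathbf 1_{\mathcal I})<-\eta$.
By~\eqref{eq:drift}, flipping it changes the loss by $\BV_i(w)<-(\eta-kh)$.
The loss stays in $[0,B]$, so this happens at most
$\lfloor B/(\eta-kh)\rfloor$ times.
\end{proof}

\end{document}
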